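# HIDDEN MONOTONICITY IN TWO-STAGE STOCHASTIC COMPLEMENTARITY PROBLEMS: NEARLY EXPONENTIAL LOWER BOUNDS FOR MONOTONE CONIC REFORMULATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A nonmonotone two-stage stochastic linear complementarity problem may become monotone once its second stage is eliminated. We show that such problems cannot in general be replaced by monotone linear problems of comparable size. For infinitely many $n$ and all $\varepsilon\in[n^{-1/3}\log^2n,1)$, we construct a problem with $n+1$ first stage variables and a P-matrix second stage of polynomial dimension, whose reduced map differs from the identity by an $\varepsilon$-Lipschitz map. We compare it with affine monotone variational inequalities under linear, second-order cone and semidefinite constraints. These may have any number of auxiliary variables, but must approximate the first stage solution as the first stage right-hand side ranges over a box. A model without a second stage attains error $\varepsilon\sqrt n/300$. Improving on this by any fixed percentage requires constraints of total size $\exp(\Omega(\varepsilon^3n/\log^2n))$. For fixed $\varepsilon$, the exponent is optimal up to the factor $\log^2n$. The method also gives lower bounds for semidefinite models of well-conditioned convex functions and for norm-constrained neural networks.

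**Key words.** stochastic variational inequalities, hidden monotonicity, extended formulations, semidefinite complementarity, bounded independence

**AMS subject classifications.** 90C15, 90C33, 90C22, 68Q17

## 1. Introduction.

Let $\xi$ be a random vector with finite support. We consider the two-stage stochastic linear complementarity problem (SLCP)

$$0\le x\perp Ax+\mathbb E[B(\xi)y(\xi)]-q\ge0,\tag{1.1}$$

$$0\le y(\xi)\perp N(\xi)x+M(\xi)y(\xi)+q_2(\xi)\ge0\quad\text{for all }\xi,\tag{1.2}$$

in which $q$ is a parameter. If every $M(\xi)$ is a P-matrix, then (1.2) has a unique solution $\hat y(x,\xi)$. The problem is then governed by its *reduced map*

$$H(x)=Ax+\mathbb E[B(\xi)\hat y(x,\xi)].$$

The progressive hedging algorithm of Rockafellar and Sun [12] needs monotonicity in $(x,y)$ jointly. Its elicited version [17] needs such monotonicity on nonanticipative decisions. The projection semismooth Newton algorithm of Wang and Chen [15] needs monotonicity only after $y$ has been eliminated, and they show by examples that this is a weaker condition on the data.

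Those examples leave open whether the class of problems is really larger. A problem with monotone $H$ might always be rewritten, or at least approximated, as a jointly monotone problem with other recourse variables. To make this precise, we call

$$G(x,y)=q,\qquad -F(x,y)\in\mathcal N_C(y)\tag{1.3}$$

a *monotone model of size $r$* if

- $(G,F)$ is an affine monotone map of $(x,y)$, where $y$ has any finite dimension;
- $C=\{y:\ Ey=e,\ \mathcal A(y)\succeq0\}$, where $\mathcal A$ is an affine map into the symmetric matrices of order $r$.

The data $G,F,C$ are independent of $q$ and may be arbitrary real numbers. Variables and equations are not counted in the size. Suppose that (1.1)-(1.2) has a unique first stage solution $x(q)$. The model has *error at most $\eta$* on a set $\mathcal Q$ if, for every $q\in\mathcal Q$, some solution of (1.3) satisfies $\|x-x(q)\|\le\eta$.

The main contribution of this paper is Theorem 4.4. For infinitely many $n$ and $n^{-1/3}\log^2n\le\varepsilon<1$, it gives an SLCP of polynomial dimension for which $H-\mathrm{id}$ is $\varepsilon$-Lipschitz. The projection iteration therefore contracts by the factor $\varepsilon$. On a certain box $\mathcal Q$, replacing the recourse term by a constant gives error $\varepsilon\sqrt n/300$. Every monotone model that reduces this error by a fixed percentage has size

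$$\exp\big(\Omega(\varepsilon^3n/\log^2n)\big).$$

For fixed $\varepsilon$, tabulating the solution map gives a model of size $\exp(O(n))$. Thus no monotone model does much better than a table. The bound remains superpolynomial while the condition number of $H$ tends to one.

Lower bounds through factorizations of slack matrices originate with Yannakakis [16]; see [6, 7] for the conic theory. Rothvoß [13] proved an exponential bound for linear formulations of the matching polytope. Hertrich and Loho [8] transferred such bounds to input-convex networks. Lee, Raghavendra and Steurer [9] obtained superpolynomial semidefinite bounds by approximating matrix factors with low-degree squares, and we follow that general plan.

The closest recent work is the preprint [18]. It derives exponential bounds for linear and semidefinite formulations from bounded independence, including nearly exponential bounds for an efficiently optimizable family built from codes. We claim no priority for the use of codes or bounded independence. We have not compared all proofs of [18] with ours, so the auxiliary estimates may overlap. To our knowledge, earlier bounds cover neither nonsymmetric monotone models nor maps with condition number tending to one. The latter requires an approximation theorem at arbitrarily small noise rates, which we prove in full.

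Section 2 gives the properties of monotone models. Section 3 proves the approximation theorem. Section 4 constructs the SLCP and proves the lower bound. Section 5 contains two applications, and section 6 concludes.

Vectors carry the Euclidean norm. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_F$ is the Frobenius norm. $\mathcal N_C$ is the normal cone to $C$, and psd means symmetric positive semidefinite. We write $t_\pm=\max\{\pm t,0\}$. The symbols $c,c_0,C_0$ denote positive absolute constants.

## 2. Properties of monotone models.

A monotone linear two-stage problem with finitely many scenarios takes the form (1.3) when each second stage map is multiplied by its probability. A linear inequality contributes $1$ to the size. A second-order cone of dimension $k$, or a matrix inequality of order $k$, contributes $k$.

A first stage constraint $x\in D$ of these types is also covered. Introduce $x'\in D$ and a free vector $\lambda$, add $\lambda$ to $G$, and set $F_\lambda=x'-x$ and $F_{x'}=-\lambda$. The added terms are skew-symmetric. Multistage problems are covered as well, as long as their affine map is monotone on nonanticipative decisions.

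LEMMA 2.1. *Let $C\neq\emptyset$ be as in (1.3), and let $\ell$ be an affine function that is bounded below on $C$. There is a psd matrix $\Lambda$ such that*
$$\ell(y)=\inf_C\ell+\operatorname{tr}(\Lambda\mathcal A(y))\quad\text{for all }y\in C.$$

*Proof.* Take $y_0$ in the relative interior of $C$. The range of $\mathcal A(y_0)$ contains that of $\mathcal A(y)$ for all $y\in C$, and hence for all $y\in\operatorname{aff}C$. Compress $\mathcal A$ to this range. Then $C$ is described within $\operatorname{aff}C$ by a strictly feasible matrix inequality, and semidefinite duality gives $\Lambda$. ∎

PROPOSITION 2.2. *Given a monotone model of size $r$, one can assign to each solution $(q,x,y)$ of (1.3) a vector $z$ and a psd matrix $\Lambda$ of order $r$ so that any two solutions satisfy*

$$\langle x-x',q-q'\rangle=\|z-z'\|^2+\operatorname{tr}(\Lambda\mathcal A(y'))+\operatorname{tr}(\mathcal A(y)\Lambda').\tag{2.1}$$

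*Proof.* Write the symmetric part of the Jacobian of $(G,F)$ as $Z^TZ$, and put $z=Z(x,y)$. Then
$$\langle x-x',q-q'\rangle+\langle y-y',F(x,y)-F(x',y')\rangle=\|z-z'\|^2.$$
The function $\langle F(x,y),\cdot-y\rangle$ has minimum zero on $C$. By Lemma 2.1, it equals $\operatorname{tr}(\Lambda\mathcal A(\cdot))$ there. Substituting this for both solutions gives (2.1). ∎

The next proposition is the upper bound. Its construction is a form of the finite extension argument for monotone sets [4].

PROPOSITION 2.3. *Let $X:\mathbb R^k\to\mathbb R^k$ be monotone and $2$-Lipschitz, and let $R,\eta>0$. There is a monotone model with polyhedral $C$ and size at most $(5+36R/\eta)^k$ that has a solution with $\|x-X(q)\|\le\eta$ whenever $\|q\|\le R$.*

*Proof.* Put $\varrho=\eta/9$. Choose a $\varrho/2$-net $\{q_i\}$ of the ball of radius $R+\varrho$ with at most $(5+4R/\varrho)^k$ points. Let $P$ have columns $x_i=X(q_i)$, and set
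$$K_{ij}=\tfrac12(\langle x_i,q_j\rangle-\langle x_j,q_i\rangle),\qquad p_i=\tfrac12\langle x_i,q_i\rangle.$$
Take $y=(w,\lambda)$, with $w$ free and $\lambda$ in the unit simplex, and define
$$G=w,\qquad F_w=P\lambda-x,\qquad F_\lambda=K\lambda+p-P^Tw.$$
The Jacobian is skew-symmetric. The model is solvable for every $q$, since the simplex is compact.

For $w=q_j$ and $\lambda$ the $j$th unit vector, we have $(F_\lambda)_i=\frac12\langle x_i-x_j,q_i-q_j\rangle-p_j$. This is smallest at $i=j$, so $x_j$ is a solution for $q_j$.

Now let $x$ be a solution for $q$, where $\|q\|\le R$, and suppose $v=x-X(q)\ne0$. Choose $q_j$ within $\varrho/2$ of $q+\varrho v/\|v\|$. By (2.1), $\langle x-x_j,q-q_j\rangle\ge0$. Hence
$$\tfrac12\varrho\|v\|\le\langle v,q_j-q\rangle\le\langle x_j-X(q),q_j-q\rangle\le\tfrac92\varrho^2,$$
and $\|v\|\le\eta$. ∎

## 3. Approximation by positive semidefinite polynomials.

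A function on $\{0,1\}^n$ has an expansion $u=\sum_S\hat u(S)\chi_S$, where $\chi_S(b)=(-1)^{\sum_{i\in S}b_i}$. Its degree is the largest $|S|$ with $\hat u(S)\ne0$. The noise semigroup is defined by
$$T_t\chi_S=e^{-t|S|}\chi_S.$$
For $t\ge0$, $T_t$ averages over independent random bit flips. For vector- or matrix-valued $u$, put $\|u\|_p=(\mathbb E\|u(b)\|_F^p)^{1/p}$, with $b$ uniform.

Truncating $T_tV$ at a low degree causes a small error, but may destroy positive semidefiniteness. We show that it can be preserved. The first lemma combines the sector of analyticity from [10] with a tail-space argument of the kind used in [11].

LEMMA 3.1. *Let $u$ take values in a Euclidean space, let $0<t\le1$, and let $d\ge1$ be an integer. There is a polynomial $p$ of degree at most $d$ with*
$$\|T_tu-p\|_4\le\exp(-t^{3/2}d/15)\,\|u\|_4.$$

*Proof.* Complexify the space. We first show that $T_\zeta$ contracts $\|\cdot\|_4$ when $|\arg\zeta|\le\pi/3$.

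Put $\Phi(w)=\|w\|^2w$. If $\langle v,w\rangle=\alpha+\mathrm i\beta$, then
$$\langle v,\Phi'(w)v\rangle=\|v\|^2\|w\|^2+2\alpha(\alpha+\mathrm i\beta).$$
The real part is at least $3\alpha^2+\beta^2\ge\sqrt3\,|2\alpha\beta|$. By integration along a segment, $\langle w-w',\Phi(w)-\Phi(w')\rangle$ lies in the sector $|\arg|\le\pi/6$.

Let $u_s=T_{se^{\mathrm i\phi}}u$, and let $b^j$ be $b$ with bit $j$ flipped. For $|\phi|\le\pi/3$,
$$\frac{d}{ds}\|u_s\|_4^4=-\operatorname{Re}\Big(e^{\mathrm i\phi}\sum_j\mathbb E\big\langle u_s(b)-u_s(b^j),\,\Phi(u_s(b))-\Phi(u_s(b^j))\big\rangle\Big)\le0.$$
This proves the contraction property.

By duality, the distance from $T_tu$ to the polynomials of degree at most $d$ equals $\varphi(t)$, where $\varphi(\zeta)=\mathbb E\langle T_\zeta u,v\rangle$ for some $v$ that is orthogonal to these polynomials and has $\|v\|_{4/3}\le1$. We have $|\varphi|\le\|u\|_4$ on the sector $|\arg\zeta|\le\pi/3$.

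The function $\varphi$ is a polynomial in $e^{-\zeta}$ divisible by $e^{-d\zeta}$. Since $2\sqrt3>\pi$, the image of the sector under $\zeta\mapsto e^{-\zeta}$ contains the circle of radius $e^{-2}$. Schwarz's lemma gives $|\varphi|\le e^{-d}\|u\|_4$ on the line $\operatorname{Re}\zeta=3$.

Consider the triangle $|\arg\zeta|\le\pi/3$, $\operatorname{Re}\zeta\le3$. On its slanted sides $\operatorname{Re}\zeta^{3/2}=0$, and on its vertical side $|\zeta|^{3/2}\le6^{3/2}<15$. Thus $|\varphi(\zeta)\exp(d\zeta^{3/2}/15)|\le\|u\|_4$ on the boundary. The maximum principle at $\zeta=t$ completes the proof. ∎

LEMMA 3.2. *If $s$ is psd-valued and $t\ge0$, then*
$$\|T_t(s^2)-(T_ts)^2\|_2\le2^{-1/2}\|s^2\|_2.$$

*Proof.* Fix a point of the cube, and regard $s$ as the random matrix obtained by applying the noise to that point. Put
$$\bar s=\mathbb Es,\qquad P=\mathbb Es^2,\qquad v=\mathbb E\operatorname{tr}s^4.$$
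We may assume $v>0$. Define $w\ge0$ by $\operatorname{tr}\bar s^4=w^4v$. Since $P\succeq\bar s^2$,
$$\|P-\bar s^2\|_F^2\le\operatorname{tr}P^2-\operatorname{tr}\bar s^4.$$

Let $s'$ be an independent copy of $s$. For $\lambda,\mu\ge0$ we have $2\lambda^2\mu^2\le\lambda^3\mu+\lambda\mu^3$. Expanding $s$ and $s'$ in their eigenbases gives $2\operatorname{tr}(s^2s'^2)\le\operatorname{tr}(s^3s'+ss'^3)$. By Hölder's inequality,
$$\operatorname{tr}P^2\le\mathbb E\operatorname{tr}(s^3\bar s)\le v^{3/4}(\operatorname{tr}\bar s^4)^{1/4}=wv.$$
Hence $\|P-\bar s^2\|_F^2\le(w-w^4)v\le v/2$. Now average over the fixed point. ∎

THEOREM 3.3. *Let $V$ map $\{0,1\}^n$ to the psd matrices of order $r$. Let $0<\delta\le1$, and let $d\ge2$ be an integer. There is a polynomial $P$ of degree at most $2d$, psd at every point of the cube, such that*
$$\|T_\delta V-P\|_2\le C_0\sqrt r\,\exp\big(-c_0\delta^{3/2}d/\log^2d\big)\,\|V\|_2.$$

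*Proof.* Let $\mathcal P$ be the closed convex cone of such polynomials. It is invariant under $T_t$. Distances to $\mathcal P$ are taken in $\|\cdot\|_2$.

Put $Y=\delta^{3/2}d/340$. If $Y<32$, take $P=0$ and $C_0$ large enough. Otherwise set
$$K_i=16\,i^22^i,\qquad m_i=2^{i+1}-1,$$
and let $I\ge1$ be the largest integer with $K_I\le Y$. Put $\tau=\delta/(2m_I)$ and $t_i=2^i\tau$, so that $t_0+\dots+t_i=m_i\tau$.

*Step 1: a decomposition into psd terms.* For $J\subseteq\{1,\dots,n\}$ define
$$L_{t,J}\chi_S=(1-e^{-2t})^{|J|/2}e^{-t|S\setminus J|}\chi_{S\setminus J}\quad\text{if }J\subseteq S,$$
and $L_{t,J}\chi_S=0$ otherwise. For matrix-valued $u$ we have the standard identity

$$T_t(u^*u)=\sum_J(L_{t,J}u)^*(L_{t,J}u).\tag{3.1}$$

For a pair of characters $\chi_S,\chi_{S'}$, this is the binomial theorem summed over $J\subseteq S\cap S'$. The general case follows by sesquilinearity.

Let $s=V^{1/2}$. For $\mathbf J=(J_0,\dots,J_i)$ put $u_{\mathbf J}=L_{t_i,J_i}\cdots L_{t_0,J_0}s$. Call $\mathbf J$ *admissible* if $|J_j|\le K_j$ for all $j\le i$. Say that it *fails at $i$* if this holds for all $j<i$ but not for $j=i$.

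Let $W_i$ be the sum of $u_{\mathbf J}^*u_{\mathbf J}$ over the admissible sequences, and let $R_i$ be the sum over those that fail at $i$. With $W_{-1}=V$, identity (3.1) gives $T_{t_i}W_{i-1}=W_i+R_i$. Therefore $W_i+R_i\preceq T_{m_i\tau}V$, and

$$T_{m\tau}V=\sum_{i=0}^IT_{(m-m_i)\tau}R_i+T_{(m-m_I)\tau}W_I\qquad(m\ge m_I).\tag{3.2}$$

*Step 2: the terms $R_i$ are small.* We claim that

$$\|R_i\|_2\le w_i\|V\|_2,\qquad w_0=2^{-1/2},\qquad w_i=e^{-3\cdot2^{i-1}}\ \ (i\ge1).\tag{3.3}$$

Since $K_0=0$, the case $i=0$ is Lemma 3.2.

For $i\ge1$, consider the linear map $\mathcal R_i$ that sends an arbitrary complex matrix-valued $s$ to the vertical stack of the $u_{\mathbf J}$ failing at $i$. We use the Schatten norms $\|u\|_{(p)}=(\mathbb E\operatorname{tr}(u^*u)^{p/2})^{1/p}$. By (3.1), $\mathcal R_i$ has norm at most $1$ for $p=\infty$.

For fixed $\mathbf J$, distinct characters have orthogonal images. Hence
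$$\|\mathcal R_is\|_{(2)}^2=\sum_S\pi_S\|\hat s(S)\|_F^2,$$
where $\pi_S$ has the following meaning. Delete the elements of $S$ at independent exponential times of rate $2$. Let $J_j$ be the set deleted during the $j$th of consecutive intervals of lengths $t_0,t_1,\dots$. Then $\pi_S$ is the probability of failure at $i$.

An element belongs to $J_{i-1}$ with some probability $p$, and to $J_i$ with probability $p'\le2p$. For $\lambda=1/(4i)$,
$$\mathbb E\big[(1-2\lambda)^{|J_{i-1}|}(1+\lambda)^{|J_i|}\big]=(1-2\lambda p+\lambda p')^{|S|}\le1.$$
Markov's inequality gives $\pi_S\le(1-2\lambda)^{-K_{i-1}}(1+\lambda)^{-K_i}$. Thus
$$\log\pi_S\le\frac{K_{i-1}}{2i-1}-\frac{K_i}{4i+1}\le16\cdot2^i\Big(\frac{i-1}4-\frac{4i-1}{16}\Big)=-3\cdot2^i.$$

So $\mathcal R_i$ has norm at most $w_i$ for $p=2$. The Riesz–Thorin theorem for Schatten classes, applied to block-diagonal matrices, bounds its norm for $p=4$ by $w_i^{1/2}$. Since $\|u^*u\|_2=\|u\|_{(4)}^2$, this proves (3.3).

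*Step 3: $W_I$ is close to $\mathcal P$.* Put $t=t_I/2\ge\delta/8$. We have
$$L_{2t,J}=(1+e^{-2t})^{|J|/2}\,T_tL_{t,J}.$$
Hence $W_I=(T_tv)^T(T_tv)$ for a stacked matrix function $v$ with $v^Tv\preceq2^{K_I}T_tW_{I-1}$. Taking traces gives
$$\|v\|_4^2\le2^{K_I}\|\operatorname{tr}V\|_2\le2^{K_I}\sqrt r\,\|V\|_2.$$
Since $15\cdot8^{3/2}<340$, Lemma 3.1 gives $p$ of degree at most $d$ with $\|T_tv-p\|_4\le e^{-Y}\|v\|_4$. Then $p^Tp\in\mathcal P$, and
$$\|W_I-p^Tp\|_2\le3e^{-Y}\|v\|_4^2\le\omega\|V\|_2,\qquad\omega:=3\sqrt r\,e^{-0.3Y}.$$

*Step 4: iteration.* Let $\rho(m)\le1$ be the supremum of $\operatorname{dist}(T_{m\tau}V,\mathcal P)$ over all psd-valued $V$ of order $r$ with $\|V\|_2\le1$. Each $R_i$ is again psd-valued of order $r$, and the distance to a convex cone is subadditive. So (3.2) yields
$$\rho(m)\le\sum_{i=0}^Iw_i\,\rho(m-m_i)+\omega\qquad(m\ge m_I).$$
Direct evaluation gives $\sum_{i\ge0}w_ie^{m_i/10}<0.9$. By induction,
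$$\rho(m)\le e^{-(m-m_I)/10}+10\omega,$$
the cases $m\le m_I$ being trivial.

Take $m=2m_I$, so that $m\tau=\delta$. The maximality of $I$ gives
$$m_I\ge2^I>\frac{Y}{32(I+1)^2}\ge\frac{Y}{32\log_2^2d}.$$
The theorem follows. ∎

## 4. A two-stage SLCP without small monotone models.

A set $\Gamma\subseteq\{0,1\}^n$ is *$k$-wise independent* if any $k$ coordinates of a uniform element of $\Gamma$ are uniformly distributed. From now on $a$ is uniform on $\Gamma$, and $b$ is uniform on the cube.

Let $\Gamma$ be $4d$-wise independent, with $d\ge2$, and let $\Pi$ be truncation at degree $2d$. For $0<\delta\le1$ and a function $S(a,b)$, define the linear functional
$$\widetilde{\mathbb E}S=\mathbb E_a\big[(\Pi T_\delta S(a,\cdot))(a)\big].$$
It behaves like an expectation under which $a$ and $b$ are close, even when most points of the cube are far from $\Gamma$.

PROPOSITION 4.1. *The following assertions hold.*

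*(i) $\widetilde{\mathbb E}f(a)=\mathbb Ef(a)$, $\widetilde{\mathbb E}g(b)=\mathbb Eg(b)$, and $\widetilde{\mathbb E}\|a-b\|^2\le\delta n/2$.*

*(ii) The quadratic form $(f,g)\mapsto\widetilde{\mathbb E}\|f(a)-g(b)\|^2$ on pairs of vector-valued functions is nonnegative. It is at most $(\max\|f\|+\max\|g\|)^2$.*

*(iii) Suppose that*

$$S(a,b)=\|f(a)-g(b)\|^2+\operatorname{tr}(U(a)V(b)),\tag{4.1}$$

*where $U(a)$ and $V(b)$ are psd of order $r$. Then*
$$\widetilde{\mathbb E}S\ge-C_0r^{3/2}\exp\big(-c_0\delta^{3/2}d/\log^2d\big)\max S.$$

*Proof.* Polynomials of degree at most $4d$ have the same mean on $\Gamma$ as on the cube. This gives the two identities in (i), and $\widetilde{\mathbb E}(a_i-b_i)^2=(1-e^{-\delta})/2$. It also gives

$$\mathbb E_a\|(\Pi g)(a)\|_F^2=\|\Pi g\|_2^2\le\|g\|_2^2.\tag{4.2}$$

Hence $|\widetilde{\mathbb E}\langle f(a),g(b)\rangle|^2\le\mathbb E\|f(a)\|^2\,\mathbb E\|g(b)\|^2$. Together with (i), this proves (ii).

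For (iii), the first term of (4.1) contributes a nonnegative amount by (ii). We rescale the second term, in the spirit of [2]. Restrict to the span of the ranges of the $V(b)$, which we may assume is nonzero. Let $\bar V$ maximize the determinant on the convex hull of the $V(b)$. Replace $U$ by $\bar V^{1/2}U\bar V^{1/2}$ and $V$ by $\bar V^{-1/2}V\bar V^{-1/2}$.

First-order optimality of $\bar V$ now gives $\operatorname{tr}V(b)\le r$, so $\|V\|_2\le r$. The identity is a convex combination of the $V(b)$, so $\|U(a)\|_F\le\operatorname{tr}U(a)\le\max S$.

Take $P$ from Theorem 3.3. Since $\Pi P=P$,
$$\widetilde{\mathbb E}\operatorname{tr}(U(a)V(b))=\mathbb E_a\operatorname{tr}(U(a)P(a))+\mathbb E_a\operatorname{tr}\big(U(a)\,[\Pi(T_\delta V-P)](a)\big).$$
The first term is nonnegative. By (4.2), the second is at least $-\|T_\delta V-P\|_2\max S$. ∎

We need a set $\Gamma$ that can also be decoded efficiently.

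LEMMA 4.2. *For all $n$ in an infinite set $\mathcal I$, there are an $\lfloor n/50\rfloor$-wise independent set $\Gamma\subseteq\{0,1\}^n$ and a Boolean circuit of size $n^{O(1)}$ with the following property. The circuit always outputs an element of $\Gamma$, and it outputs $a\in\Gamma$ on every input within Hamming distance $n/50$ of $a$.*

*Proof.* We use three standard facts on algebraic geometry codes [14, Chapters 2, 7 and 8].

- Over $\mathbb F_{64}$ there are curves with $k+1$ rational points and genus $\mathsf g\le k/6$, for arbitrarily large $k$.
- The one-point code of length $k$ and degree $\lfloor k/2\rfloor$ has designed distance $d^*\ge k/2$. Its dual distance is at least $\lfloor k/2\rfloor-2\mathsf g+2>k/6$.
- The basic decoding algorithm corrects $\lfloor(d^*-1-\mathsf g)/2\rfloor$ errors by solving linear systems of polynomial size.

The dual distance makes any $\lfloor k/6\rfloor$ symbols uniform. For large $k$, the decoder corrects $k/7$ errors. Write each symbol as six bits and put $n=6k$. If decoding does not return a codeword, output zero. ∎

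Fix this $\Gamma$, and take $d=\lfloor n/200\rfloor$ in Proposition 4.1. Define
$$g(u)=\Big(\frac n{150}-\min_{a\in\Gamma}\sum_i|u_i-a_i|\Big)_+,\qquad u\in\mathbb R^n.$$
This function is $\sqrt n$-Lipschitz, and it attains its maximum $n/150$ on $\Gamma$. The Hamming balls of radius $n/50$ about the elements of $\Gamma$ are disjoint. Comparing their volume with that of balls of radius $n/150$ gives

$$\Pr\{g(b)>0\}\to0\qquad(n\to\infty).\tag{4.3}$$

The next proof uses the device of shifted roundings from [3, 5].

LEMMA 4.3. *The function $g$ is computed exactly on $\mathbb R^n$ by $m=n^{O(1)}$ assignments $y_j=(\ell_j(u,y_1,\dots,y_{j-1}))_+$, with affine $\ell_j$ and $y_m=g(u)$.*

*Proof.* Minima and maxima can be expressed by such assignments. Divide $[1/3,2/3]$ into $2n+1$ equal intervals. Let $\sigma_j$ be the continuous function that is $0$ to the left of the $j$th interval, $1$ to its right, and affine on it.

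Apply $\sigma_j$ to every coordinate of $u$. Feed the result to the decoder, with AND, OR and NOT replaced by $\min$, $\max$ and $1-(\cdot)$. Call the output $a^j$, and put
$$g_j=\Big(\frac n{150}-\sum_i|u_i-a_i^j|\Big)_+.$$

Each coordinate of $u$ is interior to at most one interval. So the decoder receives a Boolean input for at least $n+1$ indices $j$. Consider such an index.

If $g(u)=0$, then $g_j=0$, because $a^j\in\Gamma$. If $g(u)>0$, let $a$ attain the minimum in the definition of $g$. Every coordinate with $\sigma_j(u_i)\ne a_i$ has $|u_i-a_i|\ge1/3$, so there are at most $n/50$ of them. Hence $a^j=a$ and $g_j=g(u)$.

Thus $g(u)$ is the median of $g_1,\dots,g_{2n+1}$. A sorting network computes it with $O(n^2)$ minima and maxima. ∎

THEOREM 4.4. *Let $n\in\mathcal I$ and $0<\varepsilon<1$. Put $h=\varepsilon\sqrt n/150$ and $\mathcal Q=[0,1]^n\times[0,h]$. There is a problem (1.1)-(1.2) with $n+1$ first stage variables, $A=I$, one scenario and $n^{O(1)}$ second stage variables for which the following hold.*

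*(i) $M$ is a P-matrix, and $H-\mathrm{id}$ is $\varepsilon$-Lipschitz on $\mathbb R^{n+1}$.*

*(ii) A monotone model of size $0$ has error $h/2$ on $\mathcal Q$. For each $\eta>0$, a polyhedral monotone model of size at most $(5+72\sqrt n/\eta)^{n+1}$ has error at most $\eta$ on $\mathcal Q$.*

*(iii) For every $\theta\in(0,1)$ there are $c_\theta,n_\theta>0$, depending only on $\theta$, with the following property. If $n\ge n_\theta$ and $\varepsilon\ge n^{-1/3}\log^2n$, then every monotone model with error at most $(1-\theta)h/2$ on $\mathcal Q$ has size at least*
$$\exp\big(c_\theta\,\varepsilon^3n/\log^2n\big).$$

*Proof.* (i) Write $x=(u,t)\in\mathbb R^n\times\mathbb R$. The assignments of Lemma 4.3 are equivalent to
$$0\le y_j\perp y_j-\ell_j(u,y_1,\dots,y_{j-1})\ge0,\qquad j=1,\dots,m.$$
This is (1.2) with a unit lower triangular matrix $M$, which is a P-matrix. Let $By=(0,-\varepsilon y_m/\sqrt n)$ and $\gamma=\varepsilon g/\sqrt n$. Then
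$$H(u,t)=(u,\ t-\gamma(u)),$$
and $\gamma$ is $\varepsilon$-Lipschitz with values in $[0,h]$.

(ii) Since $H$ is strongly monotone, the first stage solution is unique. For $q=(v,s)\ge0$ it is
$$x(q)=(v,\ s+\gamma(v)).$$
The model $x-(0,h/2)=q$ therefore has error $h/2$. The formula for $x(q)$ defines a monotone $2$-Lipschitz map on all of $\mathbb R^{n+1}$. Apply Proposition 2.3 with $R=2\sqrt n$.

(iii) Consider a model of size $r$ with error at most $\eta=(1-\theta)h/2$. Put $s=\theta h/4$. For the parameters $(a,0)$ with $a\in\Gamma$, and $(b,s)$ with $b\in\{0,1\}^n$, choose solutions of the model with first stage parts
$$\big(a+e(a),\ h+\kappa(a)\big)\qquad\text{and}\qquad\big(b+e'(b),\ s+\gamma(b)+\kappa'(b)\big).$$
We can choose them so that $e,e',\kappa,\kappa'$ all have norm at most $\eta$.

For such a pair, the left side of (2.1) is
$$S(a,b)=\|a-b\|^2+\langle e(a)-e'(b),a-b\rangle-s\big(h-s-\gamma(b)+\kappa(a)-\kappa'(b)\big).$$
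We have $S\le2n$. By Proposition 2.2, $S$ has the form (4.1) with the matrices $U=\operatorname{diag}(\Lambda,\mathcal A(y))$ and $V=\operatorname{diag}(\mathcal A(y'),\Lambda')$ of order $2r$.

Put $\Delta=\theta^2h/32$ and $\delta=2\Delta^2/n$. Then $\delta$ is a constant multiple of $\theta^4\varepsilon^2$. Proposition 4.1(i) gives $\widetilde{\mathbb E}\|a-b\|^2\le\Delta^2$. The Cauchy–Schwarz inequality for the form in Proposition 4.1(ii) gives
$$\widetilde{\mathbb E}\langle e(a)-e'(b),a-b\rangle\le2\eta\Delta\le h\Delta.$$

Each remaining term of $S$ depends on $a$ alone or on $b$ alone, so $\widetilde{\mathbb E}$ acts on it as a true expectation. By (4.3), $\mathbb E\gamma(b)\le\theta h/4$ for large $n$. Therefore
$$\widetilde{\mathbb E}S\le\Delta^2+h\Delta-s\Big(h-s-\frac{\theta h}4-2\eta\Big)\le\frac{\theta^2h^2}{16}-\frac{\theta^2h^2}8=-\frac{\theta^2h^2}{16}.$$

Comparing this with Proposition 4.1(iii), we obtain
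$$(2r)^{3/2}\ge\frac{\theta^2h^2}{32\,C_0n}\exp\big(c_0\delta^{3/2}d/\log^2d\big).$$
The exponent is at least $c\,\theta^6\varepsilon^3n/\log^2n\ge c\,\theta^6\log^4n$. The prefactor is at least $1/n$ for large $n$, so it is absorbed by decreasing the constant. ∎

*Remark* 4.5. The problem in Theorem 4.4 is easy for methods that work with $H$. The iteration $x\mapsto(x-H(x)+q)_+$ contracts by the factor $\varepsilon$. The P-matrix and monotonicity hypotheses of [15, Theorem 4.5] also hold.

The second stage can even be made strongly monotone. Multiply $y_j$ and the $j$th row of (1.2) by $\vartheta^j$, with $\vartheta>0$ small. This brings $M$ arbitrarily close to $I$ and leaves $H$ unchanged, although $B$ becomes large. So the obstruction lies in the coupling of the two stages.

*Remark* 4.6. Two restrictions in (1.3) matter. The map $(G,F)$ is affine, since otherwise $H$ would be its own model. Also, $q$ enters additively in the equation for $x$, as it does in (1.1). The theorem makes no claim about reformulations that recompute their data for each $q$.

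## 5. Applications.

In this section $n\in\mathcal I$ is sufficiently large.

### 5.1. Well-conditioned convex functions.

Put $\varrho^2=n/200$ and $\psi(t)=\frac{\varrho^2}8(1-t^2/\varrho^2)_+^2$. For $0<\varepsilon<1$ let
$$f(u)=\tfrac12\|u\|^2+\varepsilon\sum_{a\in\Gamma}\psi(\|u-a\|).$$

If $\|u-a\|<\varrho$, then rounding $u$ gives a word within Hamming distance $n/50$ of $a$. So at most one summand is nonzero, and one call to the decoder finds it. Each summand is continuously differentiable, and its Hessian has eigenvalues in $[-\frac12,1]$ wherever it exists. Hence $\nabla f-\mathrm{id}$ is $\varepsilon$-Lipschitz, and $f$ is convex.

COROLLARY 5.1. *Let $\varepsilon\ge n^{-2/3}\log^4n$ and $h_0=\varepsilon n/1600$. Let $\tilde f(u)=\inf\{\ell(y):y\in C,\ Py=u\}$, where $\ell$ is affine, $P$ is linear, and $C$ is as in (1.3) with size $r$. If $|\tilde f-f|\le h_0/4$ on $[0,1]^n$, then*
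$$r\ge\exp(c\,\varepsilon^{3/2}n/\log^2n).$$

*Proof.* Add the $2n$ inequalities $Py\in[0,1]^n$ to $C$. For $a\in\Gamma$ we have $f(a)=\frac12\|a\|^2+h_0$ and $\nabla f(a)=a$. By convexity, the affine function
$$\ell_a(y)=\ell(y)-\langle a,Py\rangle+\tfrac12\|a\|^2-\tfrac34h_0$$
is nonnegative on $C$.

For each $b$, choose $y_b\in C$ with $Py_b=b$ and $\ell(y_b)\le f(b)+h_0/3$. By Lemma 2.1, $S(a,b)=\ell_a(y_b)$ has the form (4.1) with matrices of order $r+2n+1$. Also $S\le n$.

The difference $S-\frac12\|a-b\|^2$ depends only on $b$. By (4.3), its mean is at most $-h_0/3$. With $\delta=\varepsilon/2400$ we get $\widetilde{\mathbb E}S\le-h_0/6$. Proposition 4.1(iii) gives the claim, with polynomial factors absorbed as before. ∎

### 5.2. Norm-constrained networks.

A common way to guarantee that a network is $L$-Lipschitz is to bound the product of the spectral norms of its layers by $L$ [1]. Consider layered networks of any depth, with biases, whose neurons apply maps $t\mapsto t_++\alpha t_-$ with $|\alpha|\le1$. These include the identity, the ReLU and the absolute value.

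By Lemma 4.3, the $1$-Lipschitz function $g/\sqrt n$ is computed by such a network of polynomial size. Its range is $[0,h_1]$, where $h_1=\sqrt n/150$.

COROLLARY 5.2. *Let $1\le L\le n^{1/3}/\log^2n$. Suppose that a network $\phi$ has spectral norm product at most $L$, and that $|\phi-g/\sqrt n|\le h_1/3$ on $\{0,1\}^n$. Then $\phi$ has at least $\exp\big(cn/(L^3\log^2n)\big)$ neurons.*

*Proof.* By positive homogeneity, $\phi/L$ is computed by a network of the same size whose layers have norm at most $1$. We follow the squared distance between two inputs through this network.

An affine layer with matrix $W$ decreases it by $\|(I-W^TW)^{1/2}(v-v')\|^2$, where $v,v'$ are the inputs to the layer. A neuron with inputs $t,t'$ decreases it by
$$(1-\alpha^2)(t_--t'_-)^2+2(1+\alpha)(t_+t'_-+t_-t'_+).$$
Summing these decreases shows that
$$S(a,b)=\|a-b\|^2-(\phi(a)-\phi(b))^2/L^2$$
has the form (4.1), with diagonal matrices whose order is twice the number of neurons. Also $S\le n$.

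By (4.3), $\mathbb E\phi(a)-\mathbb E\phi(b)\ge h_1/4$. Apply the Cauchy–Schwarz inequality for the form in Proposition 4.1(ii) to the pairs $(\phi,\phi)$ and $(1,0)$. It gives $\widetilde{\mathbb E}(\phi(a)-\phi(b))^2\ge h_1^2/16$.

With $\delta=h_1^2/(16L^2n)$ we obtain $\widetilde{\mathbb E}S\le-h_1^2/(32L^2)$. Proposition 4.1(iii) completes the proof. ∎

## 6. Conclusions.

Monotonicity of the reduced map covers two-stage problems that no small affine monotone conic model can approximate. For every fixed condition number greater than one, the model size in our example lies between $\exp(\Omega(n/\log^2n))$ and $\exp(O(n))$. Methods that eliminate the second stage, such as that of [15], therefore have a scope that such reformulations cannot recover.

We have not determined the best dependence on $\varepsilon$, or whether the logarithmic factor is necessary. Our example has a second stage of polynomial dimension. Whether the same bound holds with polynomially many scenarios of bounded dimension remains open.
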